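# Who Pays for Dissimilar Representations? Error Profiles, Minimaxity, and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task learning can exploit $r$-dimensional linear representations that lie within distance $h$ of a common one. Without further conditions, the best known upper bounds charge every task $\sqrt r\,h$ for this dissimilarity, while the known lower bound charges $h$. We ask how many tasks, and which ones, must pay more than $h$. For $T$ regression tasks in dimension $p$ with $n$ samples each, we determine the minimax error of the $m$-th worst task up to constants. Its dissimilarity term is

$$h+\min\Big\{\sqrt r\,h,\ \sqrt h\,\Big(\frac{pr}{nm}\Big)^{1/4}\Big\}.$$

The factor $\sqrt r$ is therefore necessary, but it can be confined to a number of tasks that does not grow with $T$. More generally, for each diverse configuration of tasks, an explicit convex set describes the error vectors that can be forced. One estimator matches this set for all monotone norms at once, up to an additive $\sqrt{r\log T/n}$ per task. Singular value thresholding does the same in polynomial time when $T\lesssim p$, whereas keeping exactly $r$ singular vectors can lose a factor $\sqrt r$. For $T\gg p$, we give low-degree evidence of a computational gap that affects neither the worst task nor the average task.

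## 1. Introduction

### 1.1 The Cost of Dissimilarity

Tian, Gu and Feng (2025), henceforth TGF, study $T$ regression tasks

$$y_i^{(t)}=(x_i^{(t)})^\top\beta_t+\varepsilon_i^{(t)},\qquad i\in[n],\ t\in[T].$$

Each $\beta_t\in\mathbb R^p$ lies in the column space of its own representation $A_t\in\mathcal O^{p\times r}$, a matrix with orthonormal columns. The representations are similar in the sense that

$$\min_{\bar A\in\mathcal O^{p\times r}}\max_{t\in[T]}\|A_tA_t^\top-\bar A\bar A^\top\|\le h. \tag{1}$$

For bounded, diverse tasks without outliers, their lower bound on the largest estimation error contains the term $h$. Their upper bounds contain $\sqrt r\,h$, which improves to $h$ under an additional condition-number assumption.

A bound on the largest error does not show how the cost is distributed. One task suffering $\sqrt r\,h$ is very different from all tasks suffering it. We therefore study the whole *error profile*

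$$\ell=(\ell_1,\dots,\ell_T),\qquad \ell_t=\|\hat\beta_t-\beta_t\|,$$

with sorted entries $\ell_{(1)}\ge\dots\ge\ell_{(T)}$. Our question is: **how many tasks, and which ones, must pay more than $h$?**

We show that the minimax rate of $\ell_{(m)}$, for every $m\le T/8$, is

$$\mathcal R_m=\left[\sqrt{\frac{pr}{nT}}+\sqrt{\frac rn}+h+a_m\right]\wedge\sqrt{\frac pn}\;+\;\sqrt{\frac{\log(eT/m)}{n}},\qquad a_m=\min\left\{\sqrt r\,h,\ \sqrt h\Big(\frac{pr}{nm}\Big)^{1/4}\right\}. \tag{2}$$

To interpret (2), suppose that $h$ dominates the noise terms and that $\sqrt r\,h\le\sqrt{p/n}$. Put $m_0=p/(nrh^2)$. The rate is $\sqrt r\,h$ for $m\le m_0$. It then decays as $m^{-1/4}$ and reaches $h$ at $m=r^2m_0$.

Equivalently, for $1\ll K\ll\sqrt r$, about $pr/(nh^2K^4)$ tasks can be forced to have error $Kh$, however large $T$ is. For rank-$r$ singular value decomposition (SVD), this number can be of order $T/K^2$.

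### 1.2 Related Works

**Shared representations.** The case $h=0$ was studied by Du et al. (2021) and Tripuraneni et al. (2021). Sharp subspace estimation rates were obtained by Niu et al. (2024) and Cai et al. (2026). The last paper lists approximately shared representations as a direction for future work.

**Similar representations.** Chua et al. (2021), Duan and Wang (2023), TGF, and Huang et al. (2025) allow $h>0$. Table 1 compares their bounds with ours. We know of no earlier lower bound of larger order than $h$ for the dissimilarity term, and no rate for the $m$-th worst task in this model.

| Result | Dissimilarity term | Type |
|---|---|---|
| Chua et al. (2021) | $\sqrt{rh}\,(p/n)^{1/4}$ | upper bound |
| Duan and Wang (2023) | $rh$ | upper bound |
| TGF; Huang et al. (2025) | $\sqrt r\,h$ | upper bound |
| TGF | $h$ | lower bound, $m=1$ |
| Rank-$r$ SVD (Theorem 5) | $h\sqrt{r\wedge(T/m)}$ | lower bound for this method |
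| **Theorems 3 and 7** | $h+a_m$ | **matching bounds** |

*Table 1: Bounds on $\ell_{(m)}$, without a condition-number assumption and before capping at the single-task rate. The first two rows are as tabulated by TGF.*

**Misspecification amplification.** A uniform approximation error can grow by the square root of the dimension when a linear model is extrapolated (Du et al., 2020; Lattimore et al., 2020). Our case $m=1$ is a multi-task form of this effect.

Closest in spirit is Amortila et al. (2024). They show that least squares amplifies misspecification on rare subpopulations, and that a robust estimator avoids this. The analogue of their squared-error guarantee here would be $h^2+pr/(nm)$. Our term $a_m^2$ is at most the geometric mean of these two quantities.

**Tools.** Our convex set plays the role of a modulus of continuity (Donoho, 1994) for an approximately linear model (Sacks and Ylvisaker, 1978). Here the design of that model is latent, and one estimator must serve all losses. Constraining residuals at every scale goes back to Nemirovski (1985). Tail averages over clients are used in federated learning by Pillutla et al. (2024).

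### 1.3 Our Contributions

(i) We characterize the error profiles that can be forced at each diverse configuration of tasks. One estimator attains this characterization without knowing the configuration, $h$, or the loss (Theorems 1 and 6).

(ii) We prove the rate (2), with no logarithmic gap (Theorems 3 and 7). At $m=1$, this closes the gap between $h$ and $\sqrt r\,h$ in favor of $\sqrt r\,h$.

(iii) We show that singular value thresholding attains the whole profile when $T\lesssim p$, and that rank-$r$ SVD does not (Theorems 4 and 5).

(iv) For a family of parameters with $T\gg p$, we show that attaining (2) would solve a detection problem on which low-degree polynomials fail (Theorem 9).

### 1.4 Notations and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbf e_j$ for the standard basis vectors. For a matrix $N$, $N_t$ is its $t$-th column, $N_J$ is its submatrix with columns in $J$, and $\sigma_j(N)$ is its $j$-th largest singular value. We use

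$$\|N\|_{(q)}=\Big(\sum_{j\le q}\sigma_j(N)^2\Big)^{1/2}=\max\{\langle N,W\rangle:\operatorname{rank}W\le q,\ \|W\|_F\le1\}.$$

A norm $\Phi$ on $\mathbb R^T$ is *monotone* if $0\le x\le y$ coordinatewise implies $\Phi(x)\le\Phi(y)$. Throughout, $T\ge2$, $h\in[0,1]$, and

$$\tau=\sqrt{\frac pn},\qquad \nu=\sqrt{\frac{r(p+T)}{nT}},\qquad L=\log(eT),\qquad \bar\ell_m=\Big(\frac1m\sum_{j\le m}\ell_{(j)}^2\Big)^{1/2}.$$

The constants $c,C$, and those hidden in $\lesssim$, depend only on the constants in our assumptions and on the tuning constant $\gamma$.

Section 2 presents the algorithms and the upper and lower bounds. Section 3 concerns computation, and Section 4 discusses what remains open. The appendix contains the proofs.

## 2. Error Profiles under Similar Representations

### 2.1 Problem Set-up

We work in the regime of TGF's Table 1, without outlier tasks.

**Assumption 1.** The tasks are independent. Within each task, the covariates are i.i.d., centered and $O(1)$-sub-Gaussian, with covariance eigenvalues in $[c,C]$. The noises are i.i.d., centered, $O(1)$-sub-Gaussian and independent of the covariates.

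**Assumption 2.** The matrix $B=(\beta_1,\dots,\beta_T)$ satisfies $\max_t\|\beta_t\|\le1$ and $\sigma_r(B)\ge\kappa\sqrt{T/r}$, for a constant $\kappa\in(0,1/8]$.

**Assumption 3.** $n\ge C(p+\log T)$ for a large enough constant $C$.

The *Gaussian model* is the case of $N(0,I_p)$ covariates and $N(0,1)$ noise. Let $\mathscr B(h)$ be the set of matrices that satisfy Assumption 2 and admit representations obeying (1).

To say which tasks pay, we fix a *configuration* $\Theta=(\theta_1,\dots,\theta_T)\in\mathbb R^{r\times T}$ and define

$$\mathscr B(\Theta,h)=\Big\{B\text{ satisfying Assumption 2}:\ \max_t\|\beta_t-A\theta_t\|\le h\text{ for some }A\in\mathbb R^{p\times r}\Big\}.$$

By Lemma 10, each $B\in\mathscr B(h)$ lies in $\mathscr B(\bar A^\top B,h)$. Our central object is the convex *ambiguity set*

$$\mathcal E(\Theta,h)=\Big\{E\in\mathbb R^{r\times T}:\ \|E\|\le\tau,\ \ \max_t\|E_t-M\theta_t\|\le h\text{ for some }M\in\mathbb R^{r\times r}\Big\}.$$

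Think of $E$ as a displacement of the tasks into unknown directions of $\mathbb R^p$. The first constraint says that the data cannot locate those directions. The second says that the tasks remain similar once the central representation is tilted by $M$. For a monotone norm $\Phi$, put

$$\omega_\Phi(\Theta,h)=\max_{E\in\mathcal E(\Theta,h)}\Phi\Big(\big(\|E_t\|+h\wedge\tau\big)_{t\in[T]}\Big).$$

### 2.2 The First Algorithm: Multiscale Fitting

A least-squares subspace may fit a small group of tasks badly in exchange for a slightly better fit to the rest. We prevent this by checking the residuals on every group and at every rank. Define

$$\psi(q,m)=\sqrt{\frac{q(p+m)+m\log(eT/m)}{n}},\qquad \|N\|_{\rm ms}=\max_{\emptyset\ne J\subseteq[T]}\ \max_{q\ge1}\ \frac{\|N_J\|_{(q)}}{\psi(q,|J|)}.$$

This is a norm, and left multiplication by an orthogonal projection does not increase it.

> **Algorithm 1 (Multiscale fitting).** *Input:* the data, $r$, and a constant $\gamma$.
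>
> **Step 1 (Single-task regression).** Split each task's sample in half. Compute the least-squares estimates on each half, giving $p\times T$ matrices $\tilde B$ and $\tilde B'$.
>
> **Step 2 (Most similar fit).** Let $(\hat P,\hat D)$ minimize $\max_t\|D_t\|$ over rank-$r$ orthogonal projections $P$ and matrices $D$, subject to $\|(I-P)\tilde B-D\|_{\rm ms}\le\gamma$.
>
> **Step 3 (Safeguard).** Output the point $\hat\beta_t$ nearest to $\hat P\tilde B'_t$ in the ball with center $\tilde B'_t$ and radius $2\gamma\tau$.

Step 3 is a limited translation rule (Efron and Morris, 1972). It serves the same purpose as the biased regularization of TGF. In all upper bounds, $\gamma\ge1$ is a sufficiently large constant.

**Theorem 1 (Upper bound for every configuration).** *Under Assumptions 1–3, the following holds for Algorithm 1 with probability at least $1-4T^{-10}$. For every $(\Theta,h)$ with $B\in\mathscr B(\Theta,h)$, there is an $E\in\mathcal E(\Theta,h)$ such that*

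$$\ell_t\lesssim\|E_t\|+h\wedge\tau+\sqrt{rL/n}\qquad\text{for all }t\in[T].$$

*Consequently, $\Phi(\ell)\lesssim\omega_\Phi(\Theta,h)+\Phi(\mathbf 1)\sqrt{rL/n}$ for all monotone norms $\Phi$.*

The same matrix $E$ serves all tasks, so the theorem limits how many errors can be large together. For a single task, the bound has an explicit form.

**Proposition 2 (Which tasks are exposed).** *For every $\Theta$ and $t$,*

$$\max_{E\in\mathcal E(\Theta,h)}\|E_t\|=\min\big\{\tau\|w\|+h\|w-\mathbf e_t\|_1:\ w\in\mathbb R^T,\ \Theta w=\theta_t\big\}.$$

The diversity assumption controls only the $\ell_2$ norm of the weights $w$, whereas dissimilarity acts through their $\ell_1$ norm. Two examples show the difference.

- If $k$ tasks share the value $\theta_t$, equal weights give at most $\tau/\sqrt k+2h$. There is no amplification.
- If $|\langle\theta_s,\theta_t\rangle|\le\mu\|\theta_t\|^2$ for all $s\ne t$, the value is at least $\rho=\tau\wedge(h/\mu)$. To see this, take $E=\rho\,\mathbf e_1\mathbf e_t^\top$ and $M=\rho\,\mathbf e_1\theta_t^\top/\|\theta_t\|^2$.

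For independent uniform points on a sphere, $\mu\lesssim\sqrt{L/r}$ with high probability. In that case every task is exposed. The next theorem shows that only a limited number can be harmed at once.

**Theorem 3 (Upper bound for the $m$ worst tasks).** *Let $B\in\mathscr B(h)$ and let Assumptions 1 and 3 hold. With probability at least $1-4T^{-10}$, Algorithm 1 satisfies*

$$\ell_{(m)}\le\bar\ell_m\lesssim\mathcal R_m\qquad\text{for all }m\in[T].$$

The exponent $1/4$ comes from a trade-off. Diversity limits the total squared tilt caused by dissimilarity to order $rh^2$. Outside the $q$ most tilted directions, the squared error is therefore of order at most $rh^2/(q+1)$. Inside them, any $m$ tasks can detect an average squared error above $qp/(nm)$. Balancing these two quantities gives $a_m^2$.

### 2.3 The Second Algorithm: Spectral Thresholding

Algorithm 1 has exponentially many constraints. A polynomial-time alternative is to let the learned representation have more than $r$ dimensions.

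> **Algorithm 2 (Spectral thresholding).** Run Algorithm 1 with Step 2 replaced as follows. Let $\hat P$ project onto the left singular vectors of $\tilde B$ whose singular values exceed $2\lambda$, where $\lambda=\gamma\sqrt{(p+2T)/n}$.

Neither $r$ nor $h$ is needed. Thresholding is classical (Bunea et al., 2011). Huang et al. (2025) analyze it in this model with an $h$-dependent threshold, and suggest a noise-level threshold in practice. The new part is the following guarantee.

**Theorem 4 (Upper bound for thresholding).** *Under Assumptions 1–3, Algorithm 2 satisfies the following with probability at least $1-4T^{-10}$.*

*(i) Whenever $B\in\mathscr B(\Theta,h)$, there is an $E\in\mathcal E(\Theta,h)$ such that*

$$\ell_t\lesssim\sqrt{1+T/p}\,\|E_t\|+h\wedge\tau+\sqrt{(r+L)/n}\qquad\text{for all }t.$$

*(ii) If $B\in\mathscr B(h)$, the conclusion of Theorem 3 holds with $p$ replaced by $p+T$ inside $a_m$.*

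Thus Algorithm 2 attains the whole profile when $T\lesssim p$. For arbitrary $T$, it still attains $\mathcal R_1$ and $\mathcal R_T$. Indeed, at $m=1$ the capped dissimilarity term is $(\sqrt r\,h)\wedge\tau$ in both versions. At $m=T$, the modified $a_m$ is at most $\sqrt{h\nu}\le h+\nu$.

Using the true dimension $r$ can be much worse.

**Theorem 5 (Rank-$r$ SVD is suboptimal).** *Let Assumptions 1 and 3 hold, with $p\ge2r$, $T\ge8r$ and $m\le T/8$. There is a $B\in\mathscr B(h)$ for which, with probability at least $1-2T^{-10}$, at least $m$ coefficients $\beta_t$ are at distance at least*

$$c\min\big\{h\sqrt{r\wedge(T/m)},\,1\big\}-C\nu$$

*from the top-$r$ left singular space of the matrix of single-task least-squares estimates.*

For example, let $r$ be large, $p=T=r^4$, $h=r/\sqrt n$ and $m=T/r$. Algorithm 2 then has $\ell_{(m)}\lesssim h$, while any estimates lying in the top-$r$ space have $\ell_{(m)}\gtrsim\sqrt r\,h$. This covers the spectral method of TGF, since their analysis shows that its last step leaves the estimates in that space at these parameters.

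### 2.4 Lower Bounds

**Theorem 6 (Lower bound for every configuration).** *Consider the Gaussian model under Assumption 3, with $p\ge2r$. Let $\max_t\|\theta_t\|\le1/2$ and $\sigma_r(\Theta)\ge\kappa\sqrt{T/r}$. For every monotone norm $\Phi$,*

$$\inf_{\hat B}\ \sup_{B\in\mathscr B(\Theta,h)}\mathbb P\big(\Phi(\ell)\ge c\,\omega_\Phi(\Theta,h)\big)\ge0.8.$$

*If also $\min_t\|\theta_t\|\ge1/4$, the supremum may be restricted to $\mathscr B(\Theta,h)\cap\mathscr B(h)$.*

The infimum includes estimators that know $\Theta$, $h$ and $\Phi$. Algorithm 1 knows none of them, yet matches the bound up to constants whenever $h\wedge\tau\gtrsim\sqrt{rL/n}$. In this range, protecting one task or group costs the others at most a constant factor in minimax risk.

**Theorem 7 (Lower bound for the $m$ worst tasks).** *Consider the Gaussian model under Assumption 3, with $p\ge2r$ and $T\ge8r$. For every $m\le T/8$,*

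$$\inf_{\hat B}\ \sup_{B\in\mathscr B(h)}\mathbb P\big(\ell_{(m)}\ge c\,\mathcal R_m\big)\ge0.8.$$

*The same bound holds for $\bar\ell_m$ for every $m\in[T]$.*

In particular, the minimax rate for the largest error is

$$\left[\sqrt{\frac{pr}{nT}}+\sqrt{\frac rn}+\sqrt r\,h\right]\wedge\sqrt{\frac pn}+\sqrt{\frac{\log T}{n}}.$$

No estimator can therefore dispense with TGF's additional condition for the rate $h$. Their proof uses $\|D\|_F\ge\sqrt r\,\sigma_{\min}(D)$ for the residual $D=(I-\bar A\bar A^\top)B$, so that condition should be read as also requiring $\operatorname{rank}D\ge r$. For $m=1$ and $\sqrt r\,h\le\tau$, our instances forcing $\sqrt r\,h$ have residuals of rank one.

The profile also shows which averages over tasks escape amplification.

**Corollary 8 (The critical moment is four).** *Let $\Phi_s(\ell)=(T^{-1}\sum_t\ell_t^s)^{1/s}$. For fixed $1\le s<4$, on the event of Theorem 3,*

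$$\Phi_s(\ell)\le C_s\Big(\sqrt{pr/(nT)}+\sqrt{r/n}+h\Big).$$

*For fixed $s>4$, no estimator satisfies such a bound with probability $1/2$ uniformly over the parameters and $B\in\mathscr B(h)$.*

## 3. Computation with Many Tasks

When $T\gg p$, the bound for Algorithm 2 can exceed $\mathcal R_m$ at intermediate $m$. We give evidence that some loss is unavoidable for efficient methods. Fix $\alpha\in(0,1/4)$, let $r\to\infty$, and set

$$p=m=r^3,\qquad n=r^4,\qquad T=r^7,\qquad h=5\sqrt{r\log T/n}.$$

Then $\mathcal R_m\asymp\sqrt{r\log r/n}$.

Consider the following *rare cluster detection* problem. We observe $\xi_t=\eta_t\mu+g_t\in\mathbb R^p$ for $t\in[T]$, with independent standard Gaussian $g_t$. The mean is $\mu=(r^\alpha u_1,\ r^{\alpha+1/2}u_2)$, where $u_1\in\mathbb R^r$ and $u_2\in\mathbb R^{p-r}$ are independent uniform unit vectors. Under $H_0$, all $\eta_t$ are zero. Under $H_1$, they are i.i.d. Bernoulli$(4m/T)$.

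**Theorem 9 (Reduction and low-degree bound).**

*(i) Suppose that an estimator in the Gaussian model has $\ell_{(m)}<\frac14r^\alpha\sqrt{r/n}$ with probability at least $0.9$ for every $B\in\mathscr B(h)$. Then one call to it, with polynomial additional work, gives a test of $H_0$ against $H_1$ whose two error probabilities are at most $0.1+o(1)$.*

*(ii) Every polynomial $f(\xi_1,\dots,\xi_T)$ of degree $o(r^{1-4\alpha})$ satisfies $|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$.*

Work is counted in real arithmetic with Gaussian sampling. The low-degree heuristic (Kunisky et al., 2019) predicts from (ii) that no such polynomial-time test exists. If that prediction is correct here, efficient estimators lose a factor $r^{1/4-o(1)}$ at this quantile, although they are optimal for both the largest and the mean-square error. We do not prove the prediction.

## 4. Discussions

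The terms $h$ and $\sqrt r\,h$ are the two ends of one curve. The first is the cost to a typical task, the second is the cost to the worst task, and an $m^{-1/4}$ law joins them.

Several questions remain. The rate (2) is sharp, but we do not know whether the additive $\sqrt{rL/n}$ in Theorem 1 can be reduced to $\sqrt{(r+L)/n}$ when $T\gg p$. The best polynomial-time profile in that regime is also unknown. Finally, we have not treated outlier tasks, unbounded signal strengths, or $n<p$.

## Appendix A. Proofs

### A.1 Lemmas

**Lemma 10 (Angles).** *Representations obeying (1) exist if and only if some $r$-dimensional subspace $V$ satisfies $\operatorname{dist}(\beta_t,V)\le h\|\beta_t\|$ for all $t$.*

This is the equivalence in TGF's Theorem 1, with constant one.

**Lemma 11 (Noise).** *Let $Z\in\mathbb R^{d\times T}$ have independent columns with $\mathbb Ee^{\langle u,Z_t\rangle}\le e^{K^2\|u\|^2/(2n)}$ for all $u$. If $\gamma\ge CK$, then with probability at least $1-T^{-10}$, for all $q\ge1$ and all $J$ of size $m\ge1$,*

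$$\|Z_J\|_{(q)}^2\le\gamma^2\,\frac{q(d+m)+m\log(eT/m)}n,\qquad \|Z_J\|_F^2\le\gamma^2m\,\frac{2d+\log(eT/m)}n.$$

**Lemma 12 (From bias to error).** *For either algorithm, put $Z=\tilde B-B$, $F=(I-\hat P)B$ and $k=\operatorname{rank}\hat P$. Under Assumptions 1 and 3, with probability at least $1-4T^{-10}$, we have $\|Z\|_{\rm ms}\le\gamma$ and, for all $J$ of size $m\ge1$,*

$$\Big(\frac1m\sum_{t\in J}\ell_t^2\Big)^{1/2}\lesssim\left[\frac{\|F_J\|_F}{\sqrt m}+\sqrt{\frac kn}\right]\wedge\tau+\sqrt{\frac{\log(eT/m)}n}.$$

**Lemma 13 (Few tilted directions).** *Let $B\in\mathscr B(\Theta,h)$, let $\hat P$ be any orthogonal projection, and put $F=(I-\hat P)B$. For each integer $q\ge0$, there is an orthogonal projection $Q$ of rank at most $q$ such that*

$$\max_t\|(I-Q)F_t\|\le h+\frac{\|F\|_{(q+1)}+h\sqrt T}{\sqrt{q+1}\,\sigma_r(B)}.$$

**Lemma 14 (Row reduction).** *Suppose $G\in\mathbb R^{p\times T}$ and $M\in\mathbb R^{p\times r}$ satisfy $\|G\|\le K\tau$ and $\max_t\|G_t-M\theta_t\|\le h'\le Kh$, where $K>0$. Then some $E\in\mathcal E(\Theta,h)$ satisfies $\|G_t\|\le K\|E_t\|+h'$ for all $t$.*

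**Lemma 15 (Priors).** *Consider the Gaussian model under Assumption 3. Fix $B^0\in\mathbb R^{p\times T}$ and $V\in\mathcal O^{p\times d}$.*

*(i) Let $E\in\mathbb R^{k\times T}$ with $k\le d$ and $\|E\|^2\le2d/n$. There is a prior on $\{B^0+VUE:\|U\|\le1/4\}$ under which every estimator has $\mathbb P(\ell_t\ge c\|E_t\|)\ge0.9$ for each $t$.*

*(ii) Let $J\subseteq[T]$ and $\rho^2\le2d/n$. There is a prior of the form $\beta_t=B^0_t+\rho Vu_t\mathbf 1\{t\in J\}$, with $\|u_t\|\le1/4$, under which every estimator has $\mathbb P(\ell_t\ge c\rho)\ge0.9$ for each $t\in J$.*

### A.2 Proof of Theorem 1

Work on the event of Lemma 12, which does not depend on $(\Theta,h)$. Choose $A$ with $\max_t\|\beta_t-A\theta_t\|\le h$, and a rank-$r$ orthogonal projection $P$ with $PA=A$.

The pair $(P,(I-P)B)$ is feasible in Step 2, because $\|(I-P)Z\|_{\rm ms}\le\gamma$. Its objective value is at most $h$. With $H=[(I-\hat P)\tilde B-\hat D]-(I-\hat P)Z$, we therefore have

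$$F=\hat D+H,\qquad \max_t\|\hat D_t\|\le h,\qquad \|H\|_{\rm ms}\le2\gamma. \tag{3}$$

For $M=(I-\hat P)A$, we also have

$$\max_t\|F_t-M\theta_t\|\le h. \tag{4}$$

By (3), $\|F\|_{(j)}\le h\sqrt T+2\gamma\sqrt{2j(p+T)/n}$ for all $j\ge1$. For each $q\ge0$, Lemma 13 and Assumption 2 then give a projection $Q$ of rank at most $q$ with

$$\max_t\|(I-Q)F_t\|\lesssim h+h\sqrt{\frac r{q+1}}+\nu. \tag{5}$$

By Lemma 12 with $J=\{t\}$, it suffices to find $E\in\mathcal E(\Theta,h)$ such that

$$\|F_t\|\lesssim\|E_t\|+h+\sqrt{rL/n}\qquad\text{for all }t. \tag{6}$$

**Case 1: $p\ge T$.** By (3), $\|H\|\le2\gamma\psi(1,T)\le4\gamma\tau$. By (3) and (4), $\|H_t-M\theta_t\|\le2h$. Lemma 14 applied to $H$ gives (6).

**Case 2: $p<T$.** Now $\nu\le\sqrt{2r/n}$. Take $q=\lfloor nh^2/L\rfloor$ in (5), so that

$$\max_t\|(I-Q)F_t\|\lesssim h+\sqrt{rL/n}.$$

If $q=0$, this proves (6) with $E=0$. Otherwise, let

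$$J=\{t:\|QH_t\|^2>12\gamma^2qL/n\}.$$

If $J$ is nonempty, (3) gives

$$\frac{12\gamma^2q|J|L}{n}\le\|QH_J\|_F^2\le\|H_J\|_{(q)}^2\le\frac{4\gamma^2(qp+2q|J|L)}n.$$

Hence $|J|L\le p$. Using (3) again, now at rank one,

$$\|H_J\|^2\le4\gamma^2(p+2|J|L)/n\le12\gamma^2\tau^2.$$

Let $G$ agree with $QH$ on the columns in $J$ and vanish elsewhere. Then $\|G\|\le4\gamma\tau$. Since $qL/n\le h^2$, we have $\|G_t-QF_t\|\le(1+4\gamma)h$ for every $t$. By (4), $\|G_t-QM\theta_t\|\le(2+4\gamma)h$. Lemma 14 gives $\|QF_t\|\lesssim\|E_t\|+h$, which proves (6). ∎

### A.3 Proof of Proposition 2

If $\Theta w=\theta_t$, then $E_t=Ew+(E-M\Theta)(\mathbf e_t-w)$. This proves "$\le$".

For the reverse inequality, consider matrices with a single nonzero row $f^\top$. Such a matrix belongs to $\mathcal E(\Theta,h)$ whenever $f$ lies in both

$$K_1=\{f:\|f\|\le\tau\}\qquad\text{and}\qquad K_2=\operatorname{range}(\Theta^\top)+[-h,h]^T.$$

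These are closed convex sets whose relative interiors contain $0$. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1).

The support function of $K_1$ is $\tau\|w\|$. That of $K_2$ is $h\|v\|_1$ when $\Theta v=0$, and $+\infty$ otherwise. Evaluating the convolution at $\mathbf e_t=w+v$ proves the claim. ∎

### A.4 Proof of Theorem 3

Since $B\in\mathscr B(\bar A^\top B,h)$, both (3) and (5) hold on the event of Lemma 12. For $|J|=m$ and $0\le q\le r$,

$$\begin{aligned}
\frac{\|F_J\|_F^2}m&\le\frac{\|F_J\|_{(q)}^2}m+\max_t\|(I-Q)F_t\|^2\\
&\lesssim h^2+\nu^2+\frac{\log(eT/m)}n+\frac{qp}{nm}+\frac{rh^2}{q+1},
\end{aligned} \tag{7}$$

where we used $q/n\le\nu^2$. Put

$$q_*=h\sqrt{rnm/p},\qquad\text{so that}\qquad a_m^2=\frac{rh^2}{1\vee q_*}, \tag{8}$$

and take $q=\lfloor q_*\rfloor\wedge r$.

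If $q_*<1$, then $q=0$. Otherwise, $qp/(nm)\le q_*p/(nm)=a_m^2$. In either case, $rh^2/(q+1)\le a_m^2+h^2$. Substitute these bounds into (7), and apply Lemma 12 with $J$ indexing the $m$ largest errors. ∎

### A.5 Proof of Theorem 4

On the event of Lemma 12, $\|Z\|\le\gamma\psi(1,T)=\lambda$. Hence

$$\|F\|\le\|(I-\hat P)\tilde B\|+\|Z\|\le3\lambda.$$

If $k=\operatorname{rank}\hat P$ exceeds $r$, Weyl's inequalities give

$$\sigma_{k-r}(B-A\Theta)\ge\sigma_k(B)>\lambda.$$

Thus $(k-r)\lambda^2\le\|B-A\Theta\|_F^2\le Th^2$. In all cases, $k/n\le r/n+h^2$.

Inequality (4) still holds. Apply Lemma 14 to $F$ with $K=3\lambda/\tau$ and $h'=h$. Lemma 12 then gives (i).

For (ii), we have $\|F_J\|_{(q)}\le3\lambda\sqrt q$ for all $J$ and $q$. Lemma 13 again gives (5). Therefore (7) holds with $q(p+T)/(nm)$ in place of $qp/(nm)$. Repeat the choice of $q$ with $p+T$ in place of $p$. ∎

### A.6 Proof of Theorem 5

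Put $N=\lfloor T/(2r)\rfloor\ge T/(4r)$, $q=\lceil m/N\rceil$ and $s=\lfloor r/q\rfloor$. Then $q\le r$ and $q\le1\vee(8mr/T)$, so $s\ge(r\wedge(T/m))/16$.

Choose disjoint sets $I_1,\dots,I_q\subseteq[r]$ of size $s$. Define $\phi\in[0,\pi/6]$ by $\sin\phi=(h\sqrt s)\wedge\frac12$, and set

$$v_i=s^{-1/2}\sum_{j\in I_i}\mathbf e_j,\qquad v_i'=v_i\cos\phi+\mathbf e_{r+i}\sin\phi.$$

Let $B$ contain $N$ copies of each $\mathbf e_j/2$ for $j\le r$, and $N$ copies of each $v_i'/2$ for $i\le q$. Set the remaining columns to zero.

Let $V$ be obtained from $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_r)$ by rotating each $v_i$ to $v_i'$. It contains every $v_i'$, and $\operatorname{dist}(\mathbf e_j,V)\le s^{-1/2}\sin\phi\le h$ for $j\le r$. Also $\sigma_r(B)^2\ge N/4\ge T/(16r)$. By Lemma 10, $B\in\mathscr B(h)$.

On the plane spanned by $v_i$ and $\mathbf e_{r+i}$, the matrix $4BB^\top/N$ acts as $v_iv_i^\top+v_i'v_i'^\top$. Its eigenvalues there are $1\pm\cos\phi$, and its leading eigenvector bisects $v_i$ and $v_i'$. The other nonzero eigenvalues equal $1$, with multiplicity $r-q$.

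It follows that $qN\ge m$ columns are at distance $\frac12\sin(\phi/2)\ge\frac14\sin\phi$ from the top-$r$ space of $B$. Since $1-\cos\phi\le1/4$, the gap $g=\sigma_r(B)-\sigma_{r+1}(B)$ is at least $\sqrt N/4$.

Let $Z$ be the matrix of least-squares errors. As in the proof of Lemma 12, $\|Z\|\le\lambda$ with probability at least $1-2T^{-10}$. By Wedin (1972), the top-$r$ left singular projections of $B$ and $B+Z$ differ in norm by at most $C\|Z\|/g\lesssim\nu$. ∎

### A.7 Proof of Theorem 6

Apply Lemma 15 with $B^0=\binom{\Theta}{0}$, and with $V$ spanning the last $d=p-r$ coordinates. Note that $r\le d$ and $\tau^2\le2d/n$.

For $E\in\mathcal E(\Theta,h)$ with associated matrix $M$, part (i) gives a prior on matrices $B=\binom{\Theta}{UE}$ with $\|U\|\le1/4$. These satisfy

$$\sigma_r(B)\ge\sigma_r(\Theta),\qquad \|\beta_t\|\le1,\qquad \Big\|\beta_t-\binom{I}{UM}\theta_t\Big\|\le h/4.$$

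Part (ii), with $J=[T]$ and $\rho=h\wedge\tau$, gives a prior with the same three properties for $M=0$.

Both priors are supported on $\mathscr B(\Theta,h)$. If $\min_t\|\theta_t\|\ge1/4$, Lemma 10 shows that they are also supported on $\mathscr B(h)$. Thus, for either $b=(\|E_t\|)_t$ or $b=(h\wedge\tau)\mathbf 1$, there is a prior on the required class under which every estimator has

$$\mathbb P(\ell_t\ge cb_t)\ge0.9\qquad\text{for each }t. \tag{9}$$

Let $W_t=b_t\mathbf 1\{\ell_t\ge cb_t\}$. Monotonicity gives $\Phi(W)\le\Phi(b)$ and $\Phi(\ell)\ge c\,\Phi(W)$. By Jensen's inequality, $\mathbb E\Phi(W)\ge0.9\,\Phi(b)$. Markov's inequality applied to $\Phi(b)-\Phi(W)$ yields

$$\mathbb P\big(\Phi(\ell)\ge c\,\Phi(b)/2\big)\ge0.8.$$

Take $E$ to be the maximizer defining $\omega_\Phi$. By the triangle inequality, one of the two choices of $b$ has $\Phi(b)\ge\omega_\Phi/2$. ∎

### A.8 Proof of Theorem 7

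We use the following consequence of Markov's inequality. Given at least $2m$ events, each of probability at least $0.9$, at least $m$ of them occur with probability at least $0.8$.

Start from the configuration in which $\theta_t$ cycles through $\mathbf e_1/2,\dots,\mathbf e_r/2$, embedded in the first $r$ coordinates. Call the last $\lceil T/2\rceil$ tasks *free*. The other tasks alone ensure $\sigma_r(\Theta)\ge\frac14\sqrt{T/r}$. We force five terms separately. The largest of them is at least $\mathcal R_m/5$.

**Part 1: $h\wedge\tau$.** This follows from (9).

**Part 2: $\sqrt{pr/(nT)}$.** The matrix $E=\tau\Theta/\|\Theta\|$ belongs to $\mathcal E(\Theta,h)$. Since $\|\Theta\|^2\le T/(2r)$, each column has norm at least $\tau\sqrt{r/(2T)}$. Apply (9).

**Part 3: $\sqrt{r/n}$.** Apply Lemma 15(ii) to the free tasks, with $\rho=\sqrt{r/n}$ and with $V$ spanning the first $r$ coordinates. The resulting matrices lie in $\mathscr B(0)$.

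**Part 4: $a_m\wedge\tau$.** Recall $q_*$ from (8). If $q_*>r$, then $a_m\le h$ and Part 1 suffices. Otherwise, put

$$q=1\vee\lfloor q_*\rfloor,\qquad s=\lfloor r/q\rfloor,\qquad m'=\lceil2m/q\rceil,\qquad \rho=(h\sqrt s)\wedge(\tau/\sqrt{m'}).$$

Since $qm'\le2m+r\le T/2$, we may choose disjoint groups $J_1,\dots,J_q$ of $m'$ free tasks each. Choose disjoint sets $I_i\subseteq[r]$ of size $s$, and put $v_i=s^{-1/2}\sum_{j\in I_i}\mathbf e_j$. Reset $\theta_t=v_i/2$ for $t\in J_i$, and define

$$E_t=\begin{cases}\rho\,\mathbf e_i,&t\in J_i,\\0,&\text{otherwise},\end{cases}\qquad M=2\rho\sum_{i\le q}\mathbf e_iv_i^\top.$$

On the groups, $E_t=M\theta_t$. Elsewhere, $\|M\theta_t\|\le\rho/\sqrt s\le h$. Also $\|E\|=\rho\sqrt{m'}\le\tau$. Hence $E\in\mathcal E(\Theta,h)$, and it has at least $2m$ columns of norm $\rho$.

It remains to bound $\rho$. From $s\ge r/(2q)$ and $q\le1\vee q_*$, we get $h^2s\ge a_m^2/2$. From $m'\le1\vee(4m/q)$ and $q\ge q_*/2$, we get

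$$\frac{\tau^2}{m'}\ge\tau^2\wedge\frac{q_*\tau^2}{8m}\ge\tau^2\wedge\frac{a_m^2}8.$$

Thus $\rho\ge(a_m\wedge\tau)/\sqrt8$, and (9) applies.

**Part 5: $\sqrt{\log(eT/m)/n}$.** Put $k=\lfloor T/(4m)\rfloor$. If $k<2^{20}$, Part 3 suffices. Otherwise, form $2m$ disjoint blocks of $k$ free tasks. Independently in each block, add $\delta\mathbf e_1$ to one uniformly chosen coefficient, where $n\delta^2=(\log k)/20$. By Assumption 3, the resulting matrices lie in $\mathscr B(0)$.

Within a block, any two hypotheses have Kullback–Leibler divergence $n\delta^2$. By Fano's inequality, every rule misidentifies the shifted task with probability at least

$$1-\frac{n\delta^2+\log2}{\log k}\ge0.9.$$

Errors below $\delta/2$ throughout the block would identify it. So each block contains an error of at least $\delta/2$ with probability at least $0.9$.

This proves the bound for $\ell_{(m)}$, and hence for $\bar\ell_m$, when $m\le T/8$. For larger $m$, use $\bar\ell_m\ge\ell_{(\lfloor T/8\rfloor)}/4$ and the fact that $\mathcal R_m$ is nonincreasing in $m$. ∎

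### A.9 Proof of Corollary 8

With $\nu_0=\sqrt{pr/(nT)}$, we have $a_m\le(h+\nu_0)(T/m)^{1/4}$. For $s<4$, the averages over $m\in[T]$ of $(T/m)^{s/4}$ and $\log^{s/2}(eT/m)$ are bounded in terms of $s$ alone. Theorem 3 gives the upper bound.

For $s>4$, take $r\ge8$, $p=T=r^2$ and $h=\sqrt{r/n}$. The proposed bound is of order $h$, while $\mathcal R_1\ge\sqrt r\,h$. Theorem 7 forces

$$\Phi_s(\ell)\ge T^{-1/s}\ell_{(1)}\gtrsim r^{1/2-2/s}h$$

with probability at least $0.8$. Let $r\to\infty$. ∎

### A.10 Proof of Theorem 9

(i) Write $\xi_t=(\xi_t',\xi_t'')\in\mathbb R^r\times\mathbb R^{p-r}$, put $\rho=\frac12r^\alpha\sqrt{r/n}$, and define

$$\beta_t=\big(\xi_t'/(4\sqrt r),\ \rho\,\eta_tu_2\big).$$

Under either hypothesis, Gaussian concentration gives, with probability $1-o(1)$,

$$0.8\sqrt r\le\|\xi_t'\|\le1.2\sqrt r,\qquad |\langle u_1,\xi_t'\rangle-r^\alpha\eta_t|\le2\sqrt{\log T}\qquad\text{for all }t.$$

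The columns $\xi_t'$ with $\eta_t=0$ form a standard Gaussian matrix with $r$ rows and $(1-o(1))T$ columns. Hence $\sigma_r(B)\ge\frac18\sqrt{T/r}$ with probability $1-o(1)$.

On these events, $1/5\le\|\beta_t\|\le1$. The distance from $\beta_t$ to the graph of the linear map $\theta\mapsto4\rho\,r^{1/2-\alpha}\langle u_1,\theta\rangle u_2$ is at most

$$2\rho\,r^{-\alpha}\sqrt{\log T}=h/5.$$

By Lemma 10, $B\in\mathscr B(h)$.

We now simulate regression data. With fresh $g_t'\sim N(0,I_r)$, form

$$\bar\beta_t=\Big(\frac{\xi_t'}{4\sqrt r}+\frac{g_t'}{2\sqrt n},\ \frac{\xi_t''}{2\sqrt n}\Big).$$

Given $B$, these vectors are independent with laws $N(\beta_t,I/(4n))$. Draw standard Gaussian designs $X_t\in\mathbb R^{n\times p}$. With probability $1-o(1)$, all satisfy $\|X_t\|^2\le4n$. On that event, set

$$y^{(t)}=X_t\bar\beta_t+N\big(0,\ I-X_tX_t^\top/(4n)\big),$$

and otherwise use arbitrary responses. Given $B$, the data are within $o(1)$ of the Gaussian model in total variation.

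Run the estimator. Reject $H_0$ if the last $p-r$ coordinates of $\hat\beta_t$ have norm at least $\rho/2$ for at least $m$ tasks. If $\ell_{(m)}<\rho/2$, this decision is correct under $H_0$. It is also correct under $H_1$ when $\sum_t\eta_t\ge2m$, which has probability $1-o(1)$.

(ii) For a random signal $S$ observed in standard Gaussian noise, the projection of the likelihood ratio onto polynomials of degree at most $D$ has squared $L^2(\mathbb P_0)$ norm

$$\Lambda_D=\sum_{j\le D}\frac{\mathbb E\langle S,S'\rangle^j}{j!},$$

where $S'$ is an independent copy of $S$ (Kunisky et al., 2019, Theorem 2.6). Here $\langle S,S'\rangle=\langle\eta,\eta'\rangle\langle\mu,\mu'\rangle$, and the two factors are independent.

The first factor is binomial with mean $16/r\le1$. Its factorial moments are at most one, so its $j$-th moment is at most the $j$-th Bell number, which is at most $j!$.

The second factor is symmetric. The even moments of a coordinate of a uniform unit vector in $\mathbb R^d$ are at most those of $N(0,1/d)$. Hence the even moments of $\langle\mu,\mu'\rangle$ are at most those of $N(0,v)$, where

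$$v=\frac{r^{4\alpha}}r+\frac{r^{4\alpha+2}}{p-r}\le3r^{4\alpha-1}.$$

Therefore $\Lambda_D-1\le\sum_{i\ge1}(Dv)^i=o(1)$ when $D=o(r^{1-4\alpha})$. Cauchy–Schwarz gives $|\mathbb E_1f-\mathbb E_0f|^2\le(\Lambda_D-1)\operatorname{Var}_0f$. ∎

### A.11 Proofs of Lemmas

**Proof of Lemma 10.** Let $P$ project onto $V$. If $\beta_t\in\operatorname{col}(A_t)$, then $(I-P)\beta_t=(A_tA_t^\top-P)\beta_t$. Taking $V=\operatorname{col}(\bar A)$ proves necessity.

Conversely, if $P\beta_t\ne0$, let $A_t$ span $\operatorname{span}(\beta_t)\oplus(V\cap\beta_t^\perp)$. Then $A_tA_t^\top-P$ is the difference of the rank-one projections onto $\beta_t$ and $P\beta_t$. Its norm is $\operatorname{dist}(\beta_t,V)/\|\beta_t\|\le h$. If $P\beta_t=0$, then $\beta_t=0$ or $h=1$, and the claim is immediate. ∎

**Proof of Lemma 11.** It suffices to consider $q\le d\wedge m$. The $d\times m$ matrices of rank at most $q$ and unit Frobenius norm have a $1/4$-net $\mathcal N$ of size at most $36^{(d+m+1)q}$ (Candès and Plan, 2011, Lemma 3.1). A difference of two such matrices has rank at most $2q$, so

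$$\|Z_J\|_{(q)}\le\max_{W\in\mathcal N}\langle Z_J,W\rangle+\tfrac{\sqrt2}4\|Z_J\|_{(q)}.$$

Put $x=q(d+m)+m\log(eT/m)$. The sub-Gaussian tail bound and a union bound over $W$ and over $J$ of size $m$ give a failure probability of at most

$$\binom Tm36^{2q(d+m)}e^{-\gamma^2x/(8K^2)}\le e^{-12x}.$$

Since $x\ge q+\log(eT)$, the sum over $q$ and $m$ is at most $T^{-10}$. The Frobenius bound is the case $q=d\wedge m$, for which $q(d+m)\le2dm$. ∎

**Proof of Lemma 12.** By sub-Gaussian covariance concentration (Wainwright, 2019, Theorem 6.5) and Assumption 3, all $2T$ half-sample covariance matrices have smallest eigenvalue at least $c$, with probability at least $1-T^{-10}$. Condition on such designs.

Then $Z$ and $Z'=\tilde B'-B$ are independent, and both satisfy the hypothesis of Lemma 11 with $K=O(1)$. Apply that lemma to $Z$, to $Z'$, and, conditionally on $Z$, to the $k$ coordinates of $\hat PZ'$ in an orthonormal basis of the range of $\hat P$. We obtain $\|Z\|_{\rm ms}\le\gamma$ and

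$$\frac{\|Z_J'\|_F^2}m\le\gamma^2\frac{2p+\log(eT/m)}n,\qquad \frac{\|\hat PZ_J'\|_F^2}m\le\gamma^2\frac{2k+\log(eT/m)}n. \tag{10}$$

Let $x_t=(\|Z_t'\|-2\gamma\tau)_+$ be the distance from $\beta_t$ to the ball in Step 3. Projection onto that ball is nonexpansive, and the ball has diameter $4\gamma\tau$. Hence

$$\ell_t\le\big(\|F_t\|+\|\hat PZ_t'\|\big)\wedge(4\gamma\tau)+x_t.$$

When $x_t>0$, we have $x_t^2\le\|Z_t'\|^2-4\gamma^2\tau^2$. Apply the first bound in (10) to $\{t\in J:x_t>0\}$. Since $j\log(eT/j)$ increases on $[1,T]$,

$$\sum_{t\in J}x_t^2\le\gamma^2m\log(eT/m)/n.$$

The triangle inequality and the second bound in (10) complete the proof. ∎

**Proof of Lemma 13.** Let $P$ be a rank-$r$ orthogonal projection with $\max_t\|(I-P)\beta_t\|\le h$. Let $U$ contain the top $r$ left singular vectors of $B$. Since $BB^\top\succeq\sigma_r(B)^2UU^\top$, every orthogonal projection $P'$ satisfies

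$$\|(I-P')U\|_{(j)}\le\|(I-P')B\|_{(j)}/\sigma_r(B).$$

The matrices $(I-UU^\top)P$ and $(I-P)U$ have the same nonzero singular values. These are the nonzero sines of the principal angles between two $r$-dimensional subspaces. Therefore $W=(I-\hat P)P$ satisfies

$$\|W\|_{(j)}\le\|(I-\hat P)U\|_{(j)}+\|(I-UU^\top)P\|_{(j)}\le\frac{\|F\|_{(j)}+h\sqrt T}{\sigma_r(B)}.$$

Let $Q$ project onto the top $q\wedge p$ left singular vectors of $W$. Since $F_t=W\beta_t+(I-\hat P)(I-P)\beta_t$ and $\|\beta_t\|\le1$,

$$\|(I-Q)F_t\|\le\sigma_{q+1}(W)+h\le\frac{\|W\|_{(q+1)}}{\sqrt{q+1}}+h.$$

Combine the last two displays with $j=q+1$. ∎

**Proof of Lemma 14.** Choose $O\in\mathcal O^{p\times r}$ whose range contains that of $M$. Then $E=O^\top G/K$ belongs to $\mathcal E(\Theta,h)$, with associated matrix $O^\top M/K$. Moreover,

$$\|(I-OO^\top)G_t\|=\|(I-OO^\top)(G_t-M\theta_t)\|\le h'.$$

The triangle inequality gives the claim. ∎

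**Proof of Lemma 15.** (i) First give $U\in\mathbb R^{d\times k}$ independent $N(0,c_0^2/d)$ entries, with $c_0=1/800$. Then $\mathbb E\|U\|\le2c_0$, so $\mathbb P(\|U\|>1/4)\le0.01$.

With probability at least $0.99$, all designs satisfy $\|X_t\|^2\le4n$. On this event, the posterior of $\operatorname{vec}U$ is Gaussian with precision matrix

$$\frac d{c_0^2}I+\sum_tE_tE_t^\top\otimes V^\top X_t^\top X_tV\preceq\Big(\frac d{c_0^2}+4n\|E\|^2\Big)I\preceq C_0d\,I.$$

The posterior covariance of $UE_t$ is thus at least $\|E_t\|^2I_d/(C_0d)$. Also $\ell_t\ge\|V^\top(\hat\beta_t-B_t^0)-UE_t\|$. Among balls of a given radius, the centered one has the largest standard Gaussian measure. It follows that

$$\mathbb P\big(\ell_t<c\|E_t\|\ \big|\ \text{data}\big)\le\mathbb P(\chi_d^2\le c^2C_0d)\le(ec^2C_0)^{d/2}\le0.01$$

for a small enough absolute constant $c$. The unconditional probability is at most $0.02$. Conditioning the prior on $\|U\|\le1/4$ raises it to at most $0.02/0.99<0.1$.

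(ii) Apply (i) separately to each task in $J$, with $k=1$ and $E=\rho$, and take the product prior. For each such task, the data of all other tasks are independent of its coefficient and its data. They act only as external randomization, which does not affect the posterior bound. ∎
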